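\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{informal}{Informal theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\m}{\mathtt{m}}
\newcommand{\h}{\mathtt{h}}
\newcommand{\CJ}{\mathtt{C}_J}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\rN}{\mathrm{r}_N}
\newcommand{\eps}{\varepsilon}

\title{Sharp Size-Free Guarantees for Reasoning Probes\\ on Looped Boolean Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

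\begin{abstract}
We determine the worst-case generalization gap of graph convolutional reasoning probes on looped Boolean circuits, in the model of Kratsios, Livieri and Neuman. For a $\nu$-ary circuit of height $\h$, $N$ queried nodes, and a Lipschitz loss raised to the power $\alpha$, their bound is of order at least $\nu^{5\alpha\h/2}/\sqrt N$. It is therefore independent of the circuit size only if $\alpha=\mathcal O(1/\h)$. We prove an $\mathcal O(1/\sqrt N)$ bound that is independent of the circuit size and of the network widths for every fixed $\alpha\in(0,1]$. A lower bound matches it in all parameters, up to a factor that depends only on the number $q$ of message-passing hops. The bound extends to all circuit states at once, with a constant bounded in $\h$, exactly when $\alpha q\ge1/2$. The earlier estimate turns out to need an extra factor of order $\alpha^{-1/2}$, so it fails as stated at $\alpha=1/\h$. We also obtain size-free bounds for arbitrary strongly connected digraphs and for the normalized Laplacian. The proofs use the decay of the Perron vector and the approximate self-similarity of the circuit.
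\end{abstract}

\section{Introduction}

Many learning systems now reason in several rounds, with the output of one round serving as input to the next. A standard way to inspect a learned computation is to fit an auxiliary model, called a \emph{probe}, to its intermediate states \cite{AB}. Only a small part of a large computation can be inspected, which raises the following question:
\begin{center}
\emph{Must the number of inspected nodes grow with the size of the computation?}
\end{center}

\paragraph{Probing as a transductive learning problem.}
Kratsios, Livieri and Neuman \cite{KLN} made this question precise. In their model the computation is a Boolean formula whose output is fed back through a tape. The probe is a graph convolutional network (GCN) that predicts the gate at each node, and it is scored on $N$ random nodes. Their main theorem bounds the difference between this score and the score on the whole circuit, uniformly over a norm-bounded class of GCNs. The loss is a \emph{snowflake} $J^\alpha$ of a Lipschitz loss $J$, with $0<\alpha<1$.

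\paragraph{Why fix the loss?}
On a $\nu$-ary circuit of height $\h$, the bound in \cite{KLN} contains the factor $\nu^{5\alpha\h/2}$, a positive power of the circuit size. That factor is controlled there by taking $\alpha\asymp1/\h$. But as $\alpha\to0$ the loss $J^\alpha$ tends to the indicator of $\{J\neq0\}$, and no longer separates small errors from large ones. We show that the true behavior is the reverse. Every fixed $\alpha$ admits a size-free bound, and the choice $\alpha=1/\h$ does not.

\subsection{Problem formulation}

We use the model of \cite{KLN}.

\paragraph{Model of iterative Boolean reasoning.}
Consider a perfect $\nu$-ary tree of height $\h$, where $\nu,\h\ge2$. We write $(l,j)$ for the $j$-th node from the left at level $l$, where $0\le l\le\h$ and $0\le j<\nu^{\h-l}$. Level $0$ consists of the leaves. The other nodes form the set $\Gamma$ of \emph{computation nodes}. Each of them carries one of $\m\ge2$ admissible gates $\{0,1\}^\nu\to\{0,1\}$. A tape with cells $T_0,\dots,T_{\nu^\h-1}$ initially holds a prompt. In each round, leaf $(0,j)$ reads $T_j$, the gates are evaluated, the tape shifts one cell to the right, and the root writes its output to $T_0$. The gate outputs in a round form the \emph{state} $\x\in\{0,1\}^\Gamma$.

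The associated digraph $G_{\rm sc}$ has an edge from each non-root tree node to its parent, from the root to $T_0$, from $T_j$ to $(0,j)$, and from $T_j$ to $T_{j+1}$ when $j<\nu^\h-1$. It is strongly connected.

\paragraph{Model of reasoning probes.}
A probe receives the state and returns, at each $v\in\Gamma$, a probability vector over the $\m$ gates. A query at $v$ reveals a vector $Q_\eta(v)$ that puts mass $\eta\in(0,1)$ on the true gate and spreads the rest evenly over the other gates.

\subsection{Overview and informal theorem}

\paragraph{Main contribution.}
Theorems~\ref{thm:main} and~\ref{thm:lower} give matching upper and lower bounds on the generalization gap. The following special case shows the roles of the circuit and of the loss.

\begin{informal}
Fix the number of hops and the number of gates, and let the probe outputs, the labels and the Lipschitz constant of $J$ have unit scale. At a fixed high confidence level, the worst-case generalization gap over $S$ rounds has order
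\[
\min\Big\{1,\sqrt{D/N}\Big\},\qquad
D=1+\min\Big\{\frac1{\alpha\nu},\,\nu^{\h-1}\Big\}+\min\{\h,\log S\}.
\]
For one round, the gap is thus $\mathcal O(1/\sqrt{\alpha N})$ for every circuit size and all network widths.
\end{informal}

\paragraph{Secondary contributions.}
Proposition~\ref{prop:counter} is a counterexample to \cite[Theorem~3.1]{KLN} at $\alpha=1/\h$. Together with Theorem~\ref{thm:main}, it identifies the missing factor. Theorem~\ref{thm:digraph} gives the optimal size-free rate $N^{-\min\{\alpha,1/2\}}$ over all strongly connected digraphs and all states. Theorem~\ref{thm:normalized} treats the normalized Laplacian, which was set aside in \cite{KLN}.

\paragraph{Organization.}
Section~\ref{s:prelim} fixes notation and Section~\ref{s:main} states the results. Section~\ref{s:discussion} compares them with earlier work and outlines the argument. The proofs are in the appendices.

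\section{Preliminaries}\label{s:prelim}

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The norm $\|W\|_{\rm op}$ is the $\ell^\infty$-operator norm, that is, the largest absolute row sum of $W$. For a signed measure $\lambda$ we write $\lambda F=\int F\,d\lambda$. Our bounds use the function
\[
\rN(d)=1\wedge\sqrt{d/N},\qquad d\ge0 .
\]
It is nondecreasing and subadditive, and $\rN(cd)\le\sqrt c\,\rN(d)$ for $c\ge1$.

\paragraph{Strongly connected digraphs and the graph Laplacian.}
Let $G$ be a simple strongly connected digraph with at least two nodes. Let $P$ be the transition matrix of its simple random walk, $\phi$ the invariant distribution (the \emph{Perron vector}), and $\Phi=\operatorname{diag}(\phi)$. The combinatorial and normalized Laplacians of Chung \cite{Chung} are
\[
\Delta_G=\Phi-\tfrac12(\Phi P+P^\top\Phi),\qquad \Delta^{\rm n}_G=\Phi^{-1/2}\Delta_G\Phi^{-1/2}.
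\]
For a set $\Gamma$ of nodes, $\Delta_\Gamma$ and $\Delta_\Gamma^{\rm n}$ denote the principal submatrices indexed by $\Gamma$.

\paragraph{Aitchison geometry.}
The isometric log-ratio map identifies the open simplex of probability vectors over $\m$ gates, with its Aitchison metric, with Euclidean $\R^{\m-1}$; see \cite[Section~2]{KLN}. We work in these coordinates throughout. The uniform vector is the origin. The labels of two different gates are at distance
\begin{equation}\label{eq:labeldist}
\sqrt2\,\Big|\log\frac{\eta(\m-1)}{1-\eta}\Big| ,
\end{equation}
which takes every value in $[0,\infty)$ as $\eta$ varies.

\paragraph{Graph convolutional networks on digraphs.}
\begin{definition}\label{def:gcn}
Fix $L\ge2$, $\mathrm p\ge1$, widths $d_0=1,d_1,\dots,d_{L-1},d_L=\m-1$, bounds $\beta_1,\dots,\beta_L>0$, and a $1$-Lipschitz $\sigma:\R\to\R$ with $\sigma(0)=0$. The class $\mathcal H$ consists of the maps $f:\{0,1\}^\Gamma\to\R^{(\m-1)\times\Gamma}$ given by
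\[
\mathbf H_0=\x^\top,\qquad \mathbf H_l=\sigma\big(W_l\mathbf H_{l-1}\Delta_\Gamma^{\mathrm p}\big)\quad(1\le l<L),\qquad f(\x)=W_L\mathbf H_{L-1},
\]
where $W_l\in\R^{d_l\times d_{l-1}}$, $\|W_l\|_{\rm op}\le\beta_l$, and $\sigma$ acts entrywise. We write $f_v(\x)$ for the output at $v$, and set
\[
q=\mathrm p(L-1),\qquad M_*=\sqrt{\m-1}\,\prod_{l=1}^L\beta_l .
\]
\end{definition}

This makes explicit two conventions of the proof of \cite[Proposition~B.1(iii)]{KLN}. That proof uses $f(\mathbf 0)=0$, which we ensure by $\sigma(0)=0$. It also treats the Laplacian on $\Gamma$ as a restriction of $\Delta_{G_{\rm sc}}$; the subgraph induced on $\Gamma$ is not itself strongly connected. The case $L=1$, which involves no convolution, is covered by Remark~\ref{rem:L1}.

\section{Setup and main result}\label{s:main}

Let $z(v)\in\R^{\m-1}$ be the label $Q_\eta(v)$, and suppose $\|z(v)-z(w)\|_2\le K$ for $v,w\in\Gamma$. One may always take $K$ to be \eqref{eq:labeldist}, which does not depend on $\h$. Let $J\ge0$ be a loss with
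\[
|J(y,z)-J(y',z')|\le\CJ\max\{\|y-y'\|_2,\|z-z'\|_2\}.
\]
Let $\mu$ be a probability measure on $\Gamma$, and let $\mu^N$ be the empirical measure of $N$ independent samples from $\mu$. For $\alpha\in(0,1]$ and a fixed nonempty set of states $\X\subset\{0,1\}^\Gamma$, define
\[
F_{f,\x}(v)=J\big(f_v(\x),z(v)\big)^\alpha,\qquad
\Gap(\X)=\sup_{\x\in\X}\,\sup_{f\in\mathcal H}\big|(\mu-\mu^N)F_{f,\x}\big| .
\]
In this notation, \cite[Theorem~3.1]{KLN} asserts that for $\alpha<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\Gap(\{\x\})\lesssim\big(\CJ\Lambda^{5/2}\big)^\alpha\,\frac{1+\sqrt{\log(2/\delta)}}{\sqrt N},\qquad
\Lambda=\max\Big\{\m^{1/2}\Big(\frac{3+\nu}2\Big)^{q}\prod_{l=1}^L\beta_l,\ \nu^\h,\ K\Big\}.
\end{equation}

To state our bound, let $S\in\N$ and put
\begin{gather*}
\rho=\frac1{\h+3-2^{1-\nu^\h}},\qquad M=(2\rho)^qM_*\le\Big(\frac2{\h+2}\Big)^qM_*,\\
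d_\alpha=\frac1{\alpha\nu}\wedge\nu^{\h-1},\qquad
D_1=d_\alpha+\big(\h\wedge(4^q+\log S)\big),\qquad D_2=\h\wedge(4^q\m).
\end{gather*}
We will see that $\rho$ is the Perron mass of the root and that $M$ bounds the norm of every probe output. Define
\[
\mathfrak B=\CJ^\alpha\Big[(K\vee M)^\alpha\,\rN\big(\log(2/\delta)\big)+M^\alpha\,\rN(D_1)+(K\wedge M)^\alpha\,\rN(D_2)\Big].
\]

\begin{theorem}[Main result]\label{thm:main}
Let $\alpha\in(0,1]$, $N\in\N$, $\delta\in(0,1)$ and $\#\X\le S$. For every gate configuration and every $\mu$, with probability at least $1-\delta$,
\[
\Gap(\X)\lesssim\mathfrak B .
\]
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix any values of $\nu,\h,\m,\alpha,N,S,K,\CJ,L,\mathrm p$, of the widths and of the $\beta_l$, where $\m\le2^{2^\nu}$, the number of gates of arity $\nu$. Let $0<\delta\le e^{-4}$ and let $\sigma$ be the identity. Then there are a gate set, a configuration, a certainty level, a prompt, a loss $J$ and a measure $\mu$ with support $\Gamma$, all consistent with these values, such that the set $\X$ of states of the first $S$ rounds satisfies
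\[
\PP\big(\Gap(\X)\ge c^{\,q}\,\mathfrak B\big)>\delta .
\]
\end{theorem}

The losses in Theorem~\ref{thm:lower} are chosen adversarially. The growth in $1/\alpha$ also occurs when the loss is the Aitchison distance itself.

\begin{proposition}\label{prop:counter}
Let $\nu=\m=L=2$, $\mathrm p=1$, $\sigma(t)=t\wedge1$, $J(y,z)=|y-z|$ and $\alpha=1/\h$. For all $N\ge\h\ge2$ there is an instance with gates $\mathrm{OR}$ and $\mathrm{XOR}$ in which $(\CJ\Lambda^{5/2})^\alpha\lesssim1$, while $\Gap(\{\x\})\gtrsim\sqrt{\h/N}$ with probability greater than $1/30$. Hence \eqref{eq:old} does not hold with an absolute constant.
\end{proposition}

The last two results change the graph and the convolution, respectively.

\begin{theorem}[Arbitrary digraphs]\label{thm:digraph}
Replace $G_{\rm sc}$ by any simple strongly connected digraph, and let $\Gamma$ be any nonempty set of its nodes. With probability at least $1-\delta$,
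\[
\Gap(\{0,1\}^\Gamma)\lesssim\CJ^\alpha\Big[(K\vee M_*)^\alpha\,\rN\big(\log(2/\delta)\big)+M_*^\alpha N^{-(\alpha\wedge\frac12)}\Big].
\]
For $q=1$ and all $\alpha,N$, the last term is attained on a directed cycle, up to an absolute constant, with probability greater than $1/30$.
\end{theorem}

\begin{theorem}[Normalized Laplacian]\label{thm:normalized}
On $G_{\rm sc}$, replace $\Delta_\Gamma$ by $\Delta^{\rm n}_\Gamma$ in Definition~\ref{def:gcn}, and let $\#\X\le S$. There is a constant $C(\alpha,\nu,q)$, depending on nothing else, such that with probability at least $1-\delta$,
\[
\Gap(\X)\le C(\alpha,\nu,q)\,\CJ^\alpha(K\vee M_*)^\alpha\sqrt{\frac{\m+\log(2S/\delta)}N}.
\]
\end{theorem}

\section{Interpretation and proof strategy of main theorem}\label{s:discussion}

\paragraph{Comparison with the earlier bound and the role of $\alpha$.}
For a single state, Theorem~\ref{thm:main} gives
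\begin{equation}\label{eq:single}
\Gap(\{\x\})\lesssim\CJ^\alpha\,\frac{(K\vee M)^\alpha\sqrt{\log(2/\delta)}+M^\alpha\big((\alpha\nu)^{-1/2}+2^q\sqrt\m\big)}{\sqrt N}.
\end{equation}
Compared with \eqref{eq:old}, the term $\nu^\h$ is gone, the exponent $5\alpha/2$ has become $\alpha$, and the factor $(3+\nu)/2$ per hop in the output scale has become at most $2/(\h+2)$. The bound stays size-free even if the weights grow with $\h$ so that $M$ remains constant.

We also have $D_1,D_2\le\h+1/\alpha$, $K\vee M\le\Lambda$, and $\sqrt{\h+1/\alpha}\le\alpha^{-1/2}e^{\alpha\h/2}\le\alpha^{-1/2}\Lambda^\alpha$. So for all parameters, Theorem~\ref{thm:main} implies \eqref{eq:old} with its right side multiplied by $\alpha^{-1/2}$. By Proposition~\ref{prop:counter}, no factor of smaller order in $\alpha$ suffices.

\paragraph{Uniformity in time and feedback.}
If $\alpha q\ge1/2$, then $M^\alpha\sqrt\h\le\sqrt2M_*^\alpha$, and Theorem~\ref{thm:main} yields
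\[
\Gap(\{0,1\}^\Gamma)\lesssim\CJ^\alpha(K\vee M_*)^\alpha\,\frac{\alpha^{-1/2}+\sqrt{\log(2/\delta)}}{\sqrt N}.
\]
One sample then serves for all rounds and all prompts, including prompts chosen after seeing the sample. If $\alpha q<1/2$, Theorem~\ref{thm:lower} with $S\ge e^\h$ and $N\ge\h$ gives a gap of order at least $\h^{1/2-\alpha q}/\sqrt N$, for fixed $q$, $\CJ$ and $M_*$. The threshold $\alpha q=1/2$ is therefore exact. Below the threshold we have $2^q\le2^{1/(2\alpha)}$ in \eqref{eq:single}. Thus, for given $M_*$, the single-state bound is also uniform in $q$.

\paragraph{Limitations and future directions.}
Our two bounds differ by a factor $C^q$, and we do not determine the sharp dependence on $q$. Also, a small gap does not imply a small risk. By Proposition~\ref{prop:est}, a probe built on $\Delta_\Gamma$ has output norm at least $\eps M$, for $0<\eps<1$, at no more than $\h+\log_2(1/\eps)/(\nu-1)$ nodes. Its prediction is nearly uniform everywhere else. The normalized Laplacian has unit diagonal and does not force such decay, and Theorem~\ref{thm:normalized} shows that size-free generalization persists for it. We make no claim that the constant in that theorem is sharp.

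\subsection{A partition-based proof strategy}

Detering et al.\ \cite{DGKLN} approached transductive bounds by embedding a snowflaked graph metric in low dimension and applying Wasserstein concentration. The argument of \cite{KLN} follows this route. Its Proposition~A.1 states that a finite metric space with nonzero distances in $[1,D]$ has an $\alpha$-snowflake embedding in $\R$ with distortion $\mathcal O(D^{\alpha/2})$. This is the step that fails: $k$ equidistant points have $D=1$, and any embedding of them in $\R$ has distortion at least $k-1$. We use no embedding.

Other approaches give different guarantees. Park et al.\ \cite{Park} bound transductive margin errors by transport distances between learned features. Rademacher bounds for GCNs, such as \cite{Lv}, pass to the loss through the contraction inequality, which does not apply to $J^\alpha$ when $\alpha<1$. Parameter counting, as in \cite{LS}, gives bounds that grow with the widths.

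Our tools are classical. Controlling a gap by multinomial deviations over a partition is the robustness method of Xu and Mannor \cite{XM}; weighted deviations appear in \cite{KDLH}. Grouping nodes by their computation trees is used in \cite{GJJ,VSM}. Summing over partitions at many scales goes back to Dudley \cite{Dudley}; see also \cite{WB}. The lower bounds use a Gilbert--Varshamov packing and the familiar fact that the functions $\sin(tx)$ shatter lacunary sequences \cite{Vapnik}. What is new is the description of probes on $G_{\rm sc}$ that makes these tools give matching bounds.

\paragraph{Outline of the proof of Theorem~\ref{thm:main}.}
Call the nodes $u_l=(l,0)$, $1\le l\le\h$, the \emph{spine}.
\begin{itemize}
\item[\bf Step 1:] The output at a node is bounded by a multiple of its Perron mass. Off the spine, the $2\alpha$-th powers of the relative masses sum to $\mathcal O(d_\alpha)$. These nodes therefore cost only $\rN(d_\alpha)$, for every $\mu$.
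\item[\bf Step 2:] The masses do not decay along the spine, so Step~1 alone would leave a factor $\sqrt\h$. However, the Laplacian converges doubly exponentially along the spine to a translation-invariant operator. Up to a summable error, the output at $u_l$ depends only on $2q+1$ neighboring bits. This gives a partition whose size is independent of $\h$.
\end{itemize}

\appendix

\section{Supplementary preliminaries on concentration and message passing}

We record three elementary lemmas. The first two are standard in substance.

\begin{lemma}\label{lem:upper}
Let $C_1,\dots,C_n\subset\Gamma$ be disjoint and let $w_1,\dots,w_n\in[0,1]$. With probability at least $1-\delta$,
\[
Z:=\sum_iw_i\,|(\mu-\mu^N)(C_i)|\le2\,\rN\Big(\sum_iw_i^2\Big)+2\,\rN\big(\log(1/\delta)\big).
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\E Z\le\sum_iw_i\sqrt{\mu(C_i)/N}\le(\sum_iw_i^2/N)^{1/2}$. Changing one sample changes $Z$ by at most $2/N$. McDiarmid's inequality gives $Z\le\E Z+\sqrt{2\log(1/\delta)/N}$ with probability at least $1-\delta$. Finally, $Z\le2$ always.
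\end{proof}

A family $\mathcal L$ of functions on $\Gamma$ \emph{$\gamma$-shatters} the nodes $v_1,\dots,v_d$ if for each $\eps\in\{0,1\}^d$ some $F\in\mathcal L$ satisfies $F(v_i)=\gamma\eps_i$ for all $i$.

\begin{lemma}\label{lem:lower}
Let $\mathcal L$ be uniformly bounded, let $\gamma>0$, and put $\mathcal G=\sup_{F\in\mathcal L}|(\mu-\mu^N)F|$.
\begin{itemize}
\item[(a)] If $\mathcal L$ $\gamma$-shatters $d\ge2$ nodes, then for some $\mu$ with support $\Gamma$ we have $\mathcal G\gtrsim\gamma\,\rN(d)$ with probability greater than $1/30$.
\item[(b)] If $|F(v_1)-F(v_2)|\ge\gamma$ for some $F\in\mathcal L$ and some nodes $v_1,v_2$, and $0<\delta\le e^{-4}$, then for some $\mu$ with support $\Gamma$ we have $\mathcal G\gtrsim\gamma\,\rN(\log(2/\delta))$ with probability greater than $\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
There are finitely many sample sequences. For each one, both its probability and the value of $\mathcal G$ are continuous in $\mu$. So it suffices to treat the uniform measure on the given nodes, and then perturb it to have full support at the cost of a factor $2$ in the threshold.

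(a) We have $\mathcal G\ge\gamma Z/2$, where $Z=\sum_i|\mu^N(v_i)-1/d|$. If $N\le d/2$, then $Z\ge1$. Otherwise let $Y=N\mu^N(v_1)-N/d$, whose variance satisfies $s^2\ge N/(2d)\ge1/4$. Then $\E Y^4\le3s^4+s^2\le7s^4$, and H\"older's inequality gives $\E|Y|\ge s/\sqrt7$. Hence $\E Z\ge ds/(\sqrt7N)\ge\sqrt{d/(14N)}$, while $\E Z^2\le(ds/N)^2$. The Paley--Zygmund inequality gives $\PP(Z\ge\E Z/2)\ge1/28$.

(b) Here $\mathcal G\ge\gamma|\xi_1+\dots+\xi_N|/(2N)$, with independent uniform signs $\xi_i$. Let $s=N\wedge\lfloor\frac14\log(1/\delta)\rfloor\ge1$. Split the signs into $s$ blocks of length $n=\lfloor N/s\rfloor$ and a remainder. By Paley--Zygmund applied to its square, and by symmetry, each block sum is at least $\sqrt n/2$ with probability at least $3/32$. The remainder is nonnegative with probability at least $1/2$. So the total is at least $s\sqrt n/2\ge\sqrt{sN/8}$ with probability at least $\frac12(3/32)^s>e^{-4s}\ge\delta$.
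\end{proof}

\begin{lemma}[Normal form]\label{lem:normal}
Write the convolution matrix in Definition~\ref{def:gcn} as $\lambda A$, where $\lambda>0$ and $\|A\|_{\rm op}\le1$. Every $f\in\mathcal H$ has the form $f_v(\x)=\lambda^qM_*U_q(v)$, where
\begin{equation}\label{eq:normal}
U_0(v)=\x_v,\qquad U_s(v)=\psi_s\Big(\sum_{w\in\Gamma}A_{vw}U_{s-1}(w)\Big)\quad(1\le s\le q).
\end{equation}
The $\psi_s$ are $1$-Lipschitz maps between normed spaces, fix $0$, and depend only on $f$. The last one takes values in Euclidean $\R^{\m-1}$. In particular, $\|U_s(v)\|\le\sum_w|A_{vw}|\le1$ for $s\ge1$.
\end{lemma}

\begin{proof}
The network multiplies $q$ times by the symmetric matrix $\lambda A$. After the $s$-th multiplication it applies the same map $\chi_s$ at every node. This map is the identity unless $s=l\mathrm p$, in which case it is $\sigma(W_l\,\cdot)$, followed by $W_L$ if $s=q$. Give the hidden spaces the $\ell^\infty$-norm. Then $\chi_s(0)=0$, and $\chi_s$ is $b_s$-Lipschitz for numbers $b_s>0$ with $\prod_sb_s=M_*$. Put $c_0=1$, $c_s=\lambda b_sc_{s-1}$ and $\psi_s(u)=\chi_s(\lambda c_{s-1}u)/c_s$. By induction, the features after step $s$ are $c_sU_s$. The norm bound also follows by induction.
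\end{proof}

Our upper bounds use only \eqref{eq:normal}. They therefore hold uniformly over all widths and activations, and for every other architecture of this form.

\section{Proof of main theorem}\label{app:main}

By homogeneity we assume $\CJ=1$ in the proofs of all four theorems. We often use $|a^\alpha-b^\alpha|\le|a-b|^\alpha$ for $a,b\ge0$. In this appendix and the next, set
\[
\omega=\phi/\rho,\qquad A=\Delta_\Gamma/(2\rho),\qquad R=\{u_l:q<l\le\h-q\}.
\]
The \emph{window} of $u_l\in R$ in the state $\x$ is $\x[l]=(\x_{u_{l-q}},\dots,\x_{u_{l+q}})$. We write $v^+$ for the parent of $v$. The theorem rests on the following estimates, which we prove afterwards.

\begin{proposition}\label{prop:est}
\leavevmode
\begin{itemize}
\item[(i)] If $(l,j)$ is the last node of its level, then $\omega(l,j)=2^{-j\nu^l}$. Otherwise $\omega(l,j)=2^{-j\nu^l}(1-2^{-\nu^l})$. In particular, $\omega(l,j+1)\le\omega(l,j)/3$ for $l\ge1$.
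\item[(ii)] The nonzero entries of $A$ are $A_{vv}=\omega(v)/2$ and $A_{vv^+}=A_{v^+v}=-\omega(v)/4$. Moreover, $\|f_v(\x)\|_2\le M\omega(v)\le M$ for all $f$, $\x$ and $v\in\Gamma$.
\item[(iii)] For each $f\in\mathcal H$ there is a map $\Theta_f$ from $\{0,1\}^{2q+1}$ to the unit ball of $\R^{\m-1}$ such that
\[
\|f_{u_l}(\x)-M\Theta_f(\x[l])\|_2\le M\,2^{1-\nu^{l-q}}\qquad\text{for all $\x$ and all $u_l\in R$.}
\]
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $r_\delta=\rN(\log(2/\delta))$. Given $f$ and $\x$, put $y(u_l)=M\Theta_f(\x[l])$ for $u_l\in R$, and $y(v)=0$ for $v\notin R$. Let $z_*$ be the label of the root, and let $\Psi(y,z)=J(y,z)^\alpha-J(0,z)^\alpha$. Then $F_{f,\x}=F_0+F_1+F_2+F_3$, where
\begin{align*}
F_0(v)&=J(0,z(v))^\alpha,& F_1(v)&=J(f_v(\x),z(v))^\alpha-J(y(v),z(v))^\alpha,\\
F_2(v)&=\Psi(y(v),z_*),& F_3(v)&=\Psi(y(v),z(v))-\Psi(y(v),z_*).
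\end{align*}
We bound each of the four deviations, uniformly in $f$ and $\x\in\X$, outside an event of probability $\delta/4$.

\emph{The term $F_0$.} This function does not depend on $f$ or $\x$, and its oscillation is at most $K^\alpha$. Hoeffding's inequality and the trivial bound $K^\alpha$ give
\begin{equation}\label{eq:F0}
|(\mu-\mu^N)F_0|\lesssim K^\alpha r_\delta .
\end{equation}

\emph{The term $F_1$.} Put $e(v)=\omega(v)$ for $v\notin R$, and $e(u_l)=2^{-\nu^{l-q}/2}$ for $u_l\in R$. Since $\nu^{l-q}\ge2$ on $R$, Proposition~\ref{prop:est} gives $|F_1(v)|\le M^\alpha e(v)^\alpha$. The nodes off the spine satisfy
\[
\sum_{v\text{ off the spine}}e(v)^{2\alpha}\le\sum_{l\ge1}\sum_{j\ge1}2^{-2\alpha j\nu^l}=\sum_{l\ge1}\frac1{2^{2\alpha\nu^l}-1}\le\sum_{l\ge1}\frac1{2\alpha\nu^l\log2}\le\frac2{\alpha\nu}.
\]
The nodes of $R$ contribute at most $\sum_{s\ge1}2^{-\alpha\nu^s}\le\sum_{s\ge1}(\alpha\nu^s\log2)^{-1}\le3/(\alpha\nu)$. At most $\h\wedge2q$ nodes remain, and each contributes at most $1$. The whole sum is also at most $\#\Gamma\le2\nu^{\h-1}$. Hence $\sum_ve(v)^{2\alpha}\le5D_1$. Lemma~\ref{lem:upper}, applied to singletons with weights $e(v)^\alpha$, gives
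\begin{equation}\label{eq:F1}
\sup_{f,\x}|(\mu-\mu^N)F_1|\lesssim M^\alpha\big(\rN(D_1)+r_\delta\big).
\end{equation}

\emph{The terms $F_2$ and $F_3$.} Suppose that each $\x\in\X$ is assigned a nonrandom partition $\mathcal P_\x$ of $R$ into at most $n$ cells. With probability at least $1-\delta/4$,
\begin{equation}\label{eq:part}
\max_{\x\in\X}\sum_{C\in\mathcal P_\x}|(\mu-\mu^N)(C)|\lesssim\rN\big(\h\wedge(n+\log S)\big)+r_\delta .
\end{equation}
Indeed, if $\h\le n+\log S$, apply Lemma~\ref{lem:upper} once to the singletons of $R$, which refine every $\mathcal P_\x$. Otherwise apply it to each $\mathcal P_\x$ with failure probability $\delta/(4S)$.

Both $F_2$ and $F_3$ vanish outside $R$. On $R$, the function $F_2$ depends only on the window, and $|F_2|\le M^\alpha$. The partition by windows does not depend on $f$ and has at most $2\cdot4^q$ cells. By \eqref{eq:part}, $F_2$ obeys the same bound as $F_1$ in \eqref{eq:F1}.

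The function $F_3$ depends only on the window and the gate, which gives at most $2\cdot4^q\m$ cells. Pairing its four terms by their second argument gives $|F_3|\le2M^\alpha$. Pairing them by their first argument gives $|F_3|\le2K^\alpha$. Since $\h\wedge(2\cdot4^q\m+\log S)\le2D_2+D_1$, we get from \eqref{eq:part} that
\[
\sup_{f,\x}|(\mu-\mu^N)F_3|\lesssim(K\wedge M)^\alpha\big(\rN(D_2)+\rN(D_1)+r_\delta\big).
\]
Adding the four bounds proves the theorem.
\end{proof}

\begin{remark}\label{rem:L1}
If $L=1$, then $f_v(\x)=W_1\x_v$. Take $R=\Gamma$ and $y(v)=f_v(\x)$, and let the window of $v$ be the bit $\x_v$. Then $F_1=0$, and the union bound over $\X$ proves Theorem~\ref{thm:main} with $M=M_*$, $D_1=1+\log S$ and $D_2=\m$.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:est}(i)]
The masses of the tape, leaves and root are computed in \cite[Appendix~B]{KLN}; we repeat the short calculation. Let $n=\nu^\h$ and let $a$ be the mass of the root. Stationarity gives $\phi(T_j)=a2^{-j}$. It then gives $\phi(0,j)=a2^{-j-1}$ for $j<n-1$, and $\phi(0,n-1)=a2^{-(n-1)}$. The mass of a computation node is the sum of the masses of its children. So each of the $\h+1$ levels has mass $a$, while the tape has mass $a(2-2^{1-n})$. Therefore $a=\rho$. Summing over the leaves below $(l,j)$ gives the formula. For $l\ge1$, the ratio of consecutive masses is at most $1/(2^{\nu^l}-1)\le1/3$.
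\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}(ii)]
The only edges inside $\Gamma$ are the edges $v\to v^+$, and they have transition probability $1$. This gives the entries. The masses of the children of $v$ sum to the mass of $v$, so $\sum_w|A_{vw}|\le\omega(v)\le1$. Now apply Lemma~\ref{lem:normal} with $\lambda=2\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}(iii)]
Take the maps $\psi_s$ of Lemma~\ref{lem:normal}. Define $\bar U_0(l)=\x_{u_l}$ for $1\le l\le\h$, and
\begin{equation}\label{eq:ideal}
\bar U_s(l)=\psi_s\Big(\tfrac12\bar U_{s-1}(l)-\tfrac14\bar U_{s-1}(l-1)-\tfrac14\bar U_{s-1}(l+1)\Big),\qquad s<l\le\h-s.
\end{equation}
Then $\|\bar U_s(l)\|\le1$. The recursion is translation invariant, so $\bar U_q(l)=\Theta_f(\x[l])$ for a map $\Theta_f$ that does not depend on $l$ or $\x$.

For $2\le l\le\h-1$, compare row $u_l$ of $A$ with the coefficients in \eqref{eq:ideal}. The entries at $u_l$, $u_{l+1}$ and $u_{l-1}$ differ from them by $\frac122^{-\nu^l}$, $\frac142^{-\nu^l}$ and $\frac142^{-\nu^{l-1}}$, respectively. The entries at the other children have absolute sum $\frac14(\omega(u_l)-\omega(u_{l-1}))\le\frac142^{-\nu^{l-1}}$. The total discrepancy is thus at most $2^{-\nu^{l-1}}$. All features have norm at most $1$, so the errors $E_s(l)=\|U_s(u_l)-\bar U_s(l)\|$ satisfy
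\[
E_0(l)=0,\qquad E_s(l)\le2^{-\nu^{l-1}}+\max_{|l'-l|\le1}E_{s-1}(l').
\]
By induction, $E_s(l)\le\sum_{i=1}^s2^{-\nu^{l-i}}$. For $s=q$ the exponents $\nu^{l-i}$ are distinct integers, each at least $\nu^{l-q}$. Hence $E_q(l)\le2^{1-\nu^{l-q}}$.
\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Using \eqref{eq:labeldist}, choose $\eta$ so that the labels of different gates are at distance exactly $K$. Define
\begin{align*}
B_0&=(K\vee M)^\alpha\rN(\log(2/\delta)),& B_1&=M^\alpha\rN(d_\alpha),\\
B_2&=(K\wedge M)^\alpha\rN(\h\wedge\m),& B_3&=M^\alpha\rN(\h\wedge\log S).
\end{align*}
Since $\log(2/\delta)\ge1$, we have $\mathfrak B\lesssim2^q\max_iB_i$. As $q\ge1$, it suffices to construct for each $i$ an instance in which $\Gap(\X)\gtrsim c_1^qB_i$ with probability greater than $\delta$, where $c_1>0$ is absolute. In treating $B_1$, $B_2$ and $B_3$ we may assume, respectively,
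\[
d_\alpha\ge4,\qquad \h\wedge\m\ge32,\qquad \h\wedge\log S\ge8(q+1),
\]
because otherwise the term in question is $\lesssim\sqrt q\,B_0$. Each case ends with an application of Lemma~\ref{lem:lower}; note that $1/30>e^{-4}$. Each construction uses at most $\m$ gates, and we complete the gate set arbitrarily.

Let $\mathcal W=(\m-1)^{-1/2}[-1,1]^{\m-1}$, and let $w_\circ$ be a vertex of this cube, so that $\|w_\circ\|_2=1$. Using one channel in each hidden layer, we see that $\mathcal H$ contains the probes
\[
f^w_v(\x)=M\,(A^q\x)_v\,w,\qquad w\in\mathcal W .
\]
Let $|A|$ be the entrywise absolute value of $A$. Conjugating $A$ by the diagonal matrix with entries $(-1)^{\text{level}}$ gives $|A|$. So if $\x$ is supported on odd levels and $\x_v=1$, then
\begin{equation}\label{eq:nocancel}
(A^q\x)_v=(|A|^q\x)_v\ge(\omega(v)/2)^q .
\end{equation}

\emph{A lacunary state.} Put the constant gate $1$ on level $1$ and the constant gate $0$ elsewhere. The state $\x$ is then the indicator of level $1$. Let $Y_s=|A|^s\x$, so that
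\[
Y_{s+1}(v)=\omega(v)\Big(\tfrac12Y_s(v)+\tfrac14Y_s(v^+)\Big)+\tfrac14\sum_{w\in\Gamma:\,w^+=v}\omega(w)Y_s(w),
\]
with the parent term omitted at the root. When $v$ moves right within a level, its parent and its $i$-th child move weakly right. Since $\omega$ decreases along each level, induction shows that each $Y_s$ is nonincreasing along each level. On level $1$ the sum over children is empty. By Proposition~\ref{prop:est}(i) and \eqref{eq:nocancel}, the numbers $a_j=(A^q\x)_{(1,j)}$ therefore satisfy
\begin{equation}\label{eq:lacunary}
a_{j+1}\le a_j/3,\qquad a_j\ge(3/8)^q\,2^{-qj\nu}.
\end{equation}

\emph{The term $B_0$.} Use this configuration. If $K\ge M$, take $J(y,z)=\|z-z_*\|_2$, where $z_*$ is the label of the root. The losses at the root and at $(1,0)$ then differ by $K^\alpha$. If $K<M$, take $J(y,z)=(\|y\|_2-Ma_1)_+$. The losses of $f^{w_\circ}$ at $(1,0)$ and $(1,1)$ then differ by at least $\frac23(3/8)^qM^\alpha$. Apply Lemma~\ref{lem:lower}(b).

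\emph{The term $B_1$.} Keep the configuration. Let $d=\lfloor d_\alpha/2\rfloor\ge2$ and $\tau=a_{2d-2}/2$, and put $\lambda_i=a_{2i}/\tau$ for $0\le i<d$. Then $\lambda_{d-1}=2$ and $\lambda_{i-1}\ge9\lambda_i$. Put $I_0=[0,\frac14]$ and $I_1=[\frac12,\frac34]$.

For each $\eps\in\{0,1\}^d$ there is $t\in[0,1]$ with $t\lambda_i\in I_{\eps_i}+\mathbb Z$ for all $i$. To see this, note that every interval of length at least $2/\lambda_i$ contains an interval of length $1/(4\lambda_i)$ on which the $i$-th condition holds. Since $1/(4\lambda_i)\ge2/\lambda_{i-1}$, we can choose nested intervals for $i=d-1,\dots,0$.

Let $g\ge0$ be $1$-periodic and $1$-Lipschitz, with $g=0$ on $I_0$ and $g=\frac14$ on $I_1$. The loss $J(y,z)=M\tau\,g(\|y\|_2/(M\tau))$ is $1$-Lipschitz. The losses of the probes $f^{tw_\circ}$, $t\in[0,1]$, $\gamma$-shatter the nodes $(1,2i)$, $0\le i<d$, with $\gamma=(M\tau/4)^\alpha$. By \eqref{eq:lacunary} and $2d\nu\alpha\le1$,
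\[
\gamma\ge\tfrac18(3/8)^q\,2^{-2qd\nu\alpha}M^\alpha\ge\tfrac18(3/16)^qM^\alpha .
\]
Apply Lemma~\ref{lem:lower}(a).

\emph{The term $B_2$.} We may assume $K>0$. Let $d=\lfloor(\h\wedge\m)/16\rfloor\ge2$. There are $2^{2^\nu-1}\ge d$ gates that output $1$ on the zero input. Place $d$ different ones at the nodes $v_i=u_{2i-1}$, $1\le i\le d$, and place the constant $0$ elsewhere. With the zero prompt, the first state $\x$ is the indicator of $\{v_1,\dots,v_d\}$. By \eqref{eq:nocancel}, $b_i:=(A^q\x)_{v_i}\ge(3/8)^q$.

By Hoeffding's inequality, a Hamming ball of radius $(\m-1)/4$ contains at most a fraction $e^{-(\m-1)/8}\le2^{-d}$ of the vertices of $\mathcal W$. Greedy selection therefore gives vertices $w_\eps$, $\eps\in\{0,1\}^d$, at pairwise Euclidean distance at least $1$. In the maximum product metric, the points $\zeta_{i,\eps}=(Mb_iw_\eps,z(v_i))$ are pairwise at distance at least $\theta=K\wedge((3/8)^qM)$. Using this metric, define
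\[
J=\big(\theta-\operatorname{dist}(\,\cdot\,,\{\zeta_{i,\eps}:\eps_i=1\})\big)_+ .
\]
This loss is $1$-Lipschitz and $J(\zeta_{i,\eps})=\theta\eps_i$. So the losses of the probes $f^{w_\eps}$ $\theta^\alpha$-shatter $v_1,\dots,v_d$. Apply Lemma~\ref{lem:lower}(a).

\emph{The term $B_3$.} Let
\[
d=\Big\lfloor\frac{\h\wedge\log S}{4(q+1)}\Big\rfloor\ge2,\qquad l_i=\lceil\h/2\rceil+(i-1)(q+1)\quad(1\le i\le d).
\]
Since $\h\ge8(q+1)$, we have $u_{l_i}\in R$, $\nu^{l_i-q}\ge q+3$ and $l_i\ge d+1$. Also $2^d\le S$. Place the projection onto the last input at each $u_{l_i}$ and at every node off the spine. Place the constant $0$ at the other spine nodes.

Then $u_{l_i}$ outputs the content of the cell $T_{\nu^{l_i}-1}$. In round $t=0,\dots,2^d-1$, this is the prompt bit with index $\nu^{l_i}-1-t\in[\nu^{l_i-1},\nu^{l_i})$. These indices are different for different pairs $(i,t)$. We can thus choose the prompt so that $(\x_{u_{l_i}})_{i\le d}$ runs through all of $\{0,1\}^d$ in the first $2^d$ rounds.

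Consider the single probe $f=f^{w_\circ}$. Every noncentral bit in the window of $u_{l_i}$ is $0$. So \eqref{eq:ideal} gives $\Theta_f(\x[l_i])=4^{-q}\binom{2q}q\x_{u_{l_i}}w_\circ$, and $4^{-q}\binom{2q}q\ge2^{-q}$. Put $\theta=2^{-q-2}M$. By Proposition~\ref{prop:est}(iii), $\|f_{u_{l_i}}(\x)\|_2$ is at most $\theta$ if $\x_{u_{l_i}}=0$, and at least $3\theta$ otherwise. With $J(y,z)=\theta\wedge(\|y\|_2-\theta)_+$, the family $\{F_{f,\x}:\x\in\X\}$ therefore $\theta^\alpha$-shatters the nodes $u_{l_i}$. Apply Lemma~\ref{lem:lower}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Place OR on level $1$ and XOR elsewhere, and use the all-ones prompt. The first state $\x$ is the indicator of level $1$. Choose $\eta$ so that OR and XOR have labels $1$ and $-1$. We may then take $K=\CJ=2$. For $0\le j<\h$, let $t_j=(\Delta_\Gamma\x)_{(1,j)}=\rho\,\omega(1,j)$. Then $t_{j+1}\le t_j/3$ and $t_j\ge3\cdot4^{-\h}/(\h+3)$. The first inequality gives
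\[
2\sigma(t_i/t_j)-\sigma(2t_i/t_j)=\mathbf 1_{\{i\le j\}} .
\]
For $\eps_0,\dots,\eps_{\h-1}\in\{0,1\}$ and $\eps_\h=0$, the function
\[
t\mapsto\sum_{j<\h}(\eps_j-\eps_{j+1})\big(2\sigma(t/t_j)-\sigma(2t/t_j)\big)
\]
thus equals $\eps_i$ at $t_i$. It defines a probe in $\mathcal H$ if we take $d_1=2\h$, $\beta_1=(\h+3)4^\h$ and $\beta_2=3\h$. The loss of this probe at $(1,i)$ is $1-\eps_i$. So $\h$ nodes are $1$-shattered, and Lemma~\ref{lem:lower}(a) gives the lower bound. Finally, $\log\Lambda\lesssim\h$, so $(\CJ\Lambda^{5/2})^{1/\h}\lesssim1$. Taking $\delta=1/30$ and $\h\to\infty$ contradicts \eqref{eq:old}.
\end{proof}

\section{Proofs of the extensions}

In both proofs $F_0(v)=J(0,z(v))^\alpha$, and its deviation is bounded by \eqref{eq:F0} outside an event of probability $\delta/4$.

\begin{proof}[Proof of Theorem~\ref{thm:digraph}]
The digraph has no loops, so stationarity gives $\phi(v)\le1-\phi(v)$ and
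\[
\sum_w|[\Delta_G]_{vw}|=\phi(v)+\tfrac12\sum_w\phi(v)P_{vw}+\tfrac12\sum_w\phi(w)P_{wv}=2\phi(v)\le1 .
\]
Lemma~\ref{lem:normal} with $\lambda=1$ gives $|F_{f,\x}(v)-F_0(v)|\le(2M_*\phi(v))^\alpha$ for all $f$ and $\x$. It remains to bound $\sum_v\phi(v)^\alpha|\mu(v)-\mu^N(v)|$. If $\alpha\ge1/2$, then $\sum_v\phi(v)^{2\alpha}\le1$, and Lemma~\ref{lem:upper} applies. If $\alpha<1/2$, the nodes with $\phi(v)<1/N$ contribute at most $2N^{-\alpha}$. The other nodes satisfy $\sum\phi(v)^{2\alpha}\le N^{1-2\alpha}$, and we apply Lemma~\ref{lem:upper} to them. This proves the upper bound.

For sharpness, take the directed cycle of length $2d$, with $d\ge2$, and let $\Gamma$ consist of every second node. Then $\Delta_\Gamma=I/(2d)$. Let $\sigma$ be the identity and $J(y,z)=\|y\|_2$. As $\x$ varies, the losses of one probe $(M_*/(2d))^\alpha$-shatter $\Gamma$. Apply Lemma~\ref{lem:lower}(a), with $d=2$ if $\alpha\ge1/2$ and $d=2N$ otherwise.
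\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normalized}]
The matrix $\Delta^{\rm n}_\Gamma$ has unit diagonal. Its entry between $v$ and $v^+$ is $-\frac12\sqrt{\omega(v)/\omega(v^+)}$, and its other entries vanish. By Proposition~\ref{prop:est}(i), its absolute row sums are at most $1+\frac12+\frac12\sum_{i\ge0}3^{-i/2}<3$. We use Lemma~\ref{lem:normal} with $\lambda=3$ and $A=\Delta_\Gamma^{\rm n}/3$.

Again by Proposition~\ref{prop:est}(i), each entry of $A$ is $0$, $\frac13$, or of the form
\[
-\frac16\,2^{-a/2}\sqrt{\frac{1-2^{-b}}{1-2^{-c}}},\qquad a\in\{0,1,\dots\},\quad b,c\in\{2,3,\dots\}\cup\{\infty\}.
\]
For $s\ge1$, classify entries of the last kind by $(a\wedge2s,\ b\wedge(s+1),\ c\wedge(s+1))$. Counting $0$ and $\frac13$ as two more classes, we get at most $5s^3$ classes, each of diameter at most $2^{-s}$.

Give each node $\nu+2$ ordered slots: itself, its parent and its children. Each slot is weighted by the corresponding entry of $A$. A slot that has no node in $\Gamma$ points back to the node itself and has weight $0$. A word of length at most $q$ in the slots specifies a walk from $v$, and there are at most $n=(\nu+2)^{q+1}$ such words. Fix $\x$. The \emph{$s$-type} of $v$ records its gate and, for each word, the bit at the end of the walk and the class of the weight of its last step, if any. There are at most $\m(10s^3)^n$ types, and they do not depend on $f$.

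Let $v$ and $v'$ have the same $s$-type, and compare \eqref{eq:normal} along corresponding walks. The initial features agree. Each step increases the largest discrepancy by at most $(\nu+2)2^{-s}$, since the features have norm at most $1$ and $\|A\|_{\rm op}\le1$. Therefore, for every $f$,
\[
|F_{f,\x}(v)-F_{f,\x}(v')|\le\kappa\,2^{-\alpha s},\qquad\kappa=\big(q(\nu+2)3^qM_*\big)^\alpha .
\]
Choose one representative of each $s$-type. Let $F^{(s)}(v)$ be the value of $F_{f,\x}$ at the representative of the type of $v$, and let $F^{(0)}=F_0$. Then
\[
F_{f,\x}-F_0=\sum_{s\ge1}\big(F^{(s)}-F^{(s-1)}\big).
\]
The $s$-th summand is bounded by $3\kappa2^{-\alpha s}$. For $s=1$ this holds because a node and its representative have the same gate and outputs have norm at most $3^qM_*$. The summand is constant on the cells of a partition that does not depend on $f$ and has at most $\m(10s^3)^{2n}$ cells. For $s=1$ this is the partition into $1$-types. For $s\ge2$ it is the common refinement of the partitions into $s$-types and $(s-1)$-types.

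Apply Lemma~\ref{lem:upper} to this partition, for each $s\ge1$ and each $\x\in\X$, with failure probability $2^{-s-1}\delta/S$. With probability at least $1-\delta/2$,
\[
\sup_{f,\x}\big|(\mu-\mu^N)(F_{f,\x}-F_0)\big|\le\frac{6\kappa}{\sqrt N}\sum_{s\ge1}2^{-\alpha s}\Big(\sqrt\m\,(10s^3)^n+\sqrt{\log(2^{s+1}S/\delta)}\Big).
\]
The series is at most $\sqrt{\m+\log(2S/\delta)}$ times a finite constant that depends only on $\alpha$ and $n$. Together with \eqref{eq:F0}, this proves the theorem.
\end{proof}

\end{document}
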